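\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{On Covering Three-Dimensional Space with Complementary Cones:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghorbal and Kozaily proved that, under feasibility, the complementary cones of three pairs of vectors cover $\bbr^3$ exactly when each of the six vectors is self surrounded or lazily covered.
We give a one-page proof of this theorem from Carath\'eodory's theorem and the minimum ratio test.
Degenerate configurations need no separate treatment, and the uncovered regions need not be described.
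Without the feasibility assumption, the same proof determines when the union of the cones is convex.
We also recover the characterization of $3$-by-$3$ Q-matrices by the signs of their subdeterminants, and extend it to Q$_0$-matrices.
\end{abstract}

\paragraph{AMS/MSC.} 90C33, 52A15.

\section*{Introduction}
The \emph{linear complementarity problem} LCP$(q,M)$, with data $q\in\bbr^n$ and $M\in\bbr^{n\times n}$, is to find $y,z\geq 0$ such that $y-Mz=q$ and $y^{\mathsf T}z=0$ (cf.~\cite{CPS}).
It is \emph{feasible} if its linear constraints can be met.
One calls $M$ a \emph{Q-matrix} if the problem has a solution for every $q$, and a \emph{Q$_0$-matrix} if it has a solution whenever it is feasible.
The vectors $q$ that admit a solution form a union of $2^n$ cones spanned by columns of $I$ and $-M$, so both properties are covering properties.
This viewpoint goes back to Samelson, Thrall and Wesler~\cite{STW} and to Murty~\cite{Murty}.

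For $n=3$, Kelly and Watson~\cite{KW} studied non-degenerate Q-matrices by spherical geometry.
Garcia, Gould and Turnbull~\cite[Theorem 4.7]{GGT} used degree theory to reduce the covering to local conditions at the six columns, under a strong non-degeneracy assumption.
Fredricksen, Watson and Murty~\cite{FWM} gave a finite characterization of Q$_0$-matrices for $n\leq 3$.
Morris~\cite{Morris} showed that, for $n=4$, neither local covering at the columns nor the signs of the subdeterminants decide the Q-property.
Recent sign characterizations for $n=2$ and for some banded matrices appear in~\cite{PGS}.

The main theorem of Ghorbal and Kozaily~\cite[Theorem 2]{GK} is a local characterization for $n=3$ that allows arbitrary degeneracy.
Theirs is the only proof of it that we know.
It locates a vector among twenty regions of space, determines the exact shape of an uncovered region, and then treats separately the vectors that lie on faces of complementary cones.
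Altogether it uses nine lemmas, six propositions and an intermediate theorem.

The paper is organized as follows.
Section~\ref{sec:def} fixes the notation.
Sections~\ref{sec:feas} and~\ref{sec:solv} record three elementary facts valid in every dimension.
Section~\ref{sec:three} proves the theorem, and Section~\ref{sec:alg} turns it into sign conditions.

\textbf{Contributions.}
Theorem~\ref{thm:main} contains \cite[Theorem 2]{GK} and does not assume feasibility.
Corollary~\ref{cor:surr} recovers \cite[Corollary 1]{GK}.
Theorem~\ref{thm:signs} recovers the sign characterization of \cite[Theorem 6]{GK}, with a different explicit formula, and also applies to Q$_0$-matrices.

No result of~\cite{GK} is assumed, but three ideas are taken from it: to enclose an uncovered vector in a minimal cone $G$, to cover the cone spanned by a pair (their Proposition 6), and to ask whether the opposite of a generator lies in $G$ (their Proposition 10).
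Exchanging generators between almost complementary cones is the basic move of Lemke's method~\cite{Lemke}.
The simplification has two sources.
An exchange with coefficients of arbitrary sign replaces the partition of space.
Moreover, in place of describing the uncovered region, we find a linear form that is positive on the uncovered vector and on exactly one generator.
This excludes both lazy covering and self surrounding of that generator.

\section{Q-covering}\label{sec:def}
We follow the terminology of~\cite{GK}.
Write $\la g_1,\dotsc,g_m\ra$ for the \emph{cone} of nonnegative combinations of $g_1,\dotsc,g_m$, which is a closed set, and $(g)$ for the linear span of $g$.
Sums of sets are Minkowski sums.

Fix $n$ pairs, or \emph{dyads}, $\{a_1,a'_1\},\dotsc,\{a_n,a'_n\}$ of vectors in $\bbr^n$.
These $2n$ vectors are the \emph{generators}.
They are distinguished by their labels, and may vanish or coincide as vectors.
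The partner of a generator $a$ in its dyad is $a'$, so that $a''=a$.
A \emph{complementary cone}, or \emph{c-cone}, is spanned by one generator from each dyad.
We denote by
\begin{itemize}
\item $\Gamma$ the cone spanned by all the generators;
\item $\Sigma\subseteq\Gamma$ the union of the c-cones;
\item $W(a)=W(a')$ the union of the cones spanned by one generator from each dyad other than $\{a,a'\}$;
\item $\Sigma(a)=\la a\ra+W(a)$ the union of the c-cones that select $a$.
\end{itemize}
Thus $\Sigma=\Sigma(a)\cup\Sigma(a')$ for every generator $a$.
Elements and subsets of $\Sigma$ are called \emph{covered}.
For the dyads $\{e_i,-M_i\}$, where $M_i$ is the $i$th column of $M$, the matrix $M$ is a Q-matrix if and only if $\Sigma=\bbr^n$, and a Q$_0$-matrix if and only if $\Sigma=\Gamma$.

\begin{definition}
A generator $a$ is \emph{lazily covered} if $a\in\Sigma(a')$.
It is \emph{surrounded}, \emph{self surrounded}, or \emph{self surrounded in $\Gamma$}, if it has a neighborhood $U$ such that, respectively,
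\[
U\subseteq\Sigma,\qquad U\subseteq\Sigma(a),\qquad\text{or}\qquad U\cap\Gamma\subseteq\Sigma(a).
\]
\end{definition}
The last two notions agree when $\Gamma=\bbr^n$.

\section{Feasibility}\label{sec:feas}
We use two standard tools to represent the vectors of $\Gamma$.
The first is Carath\'eodory's theorem~\cite[Section 17]{Rock}: every vector of $\la g_1,\dotsc,g_m\ra$ is a nonnegative combination of a linearly independent subfamily of $g_1,\dotsc,g_m$.
The second is the minimum ratio test of the simplex method.

\begin{lemma}[Exchange]\label{lem:ex}
Let $q\in\la g_1,\dotsc,g_m\ra$ and $p=\sum_i\gamma_ig_i$, where at least one of the reals $\gamma_i$ is positive.
Then some $g_k$ can be replaced by $p$ so that the resulting cone still contains $q$.
\end{lemma}
\begin{proof}
Write $q=\sum_i\beta_ig_i$ with all $\beta_i\geq0$, and let $\theta=\min\{\beta_i/\gamma_i:\gamma_i>0\}$ be attained at $k$.
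In $q=\theta p+\sum_i(\beta_i-\theta\gamma_i)g_i$, all coefficients are nonnegative and that of $g_k$ is zero.
\end{proof}

\section{Solvability}\label{sec:solv}
One exchange suffices to split a cone that uses both members of a dyad.

\begin{lemma}[Dyadic Covering]\label{lem:dyad}
If a cone $F$ contains a vector $p=su+tu'$ with $s,t\in\bbr$ and $\max(s,t)>0$, then
$\la u,u'\ra+F\subseteq(\la u\ra+F)\cup(\la u'\ra+F)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:ex} gives $\la u,u'\ra\subseteq\la u,p\ra\cup\la p,u'\ra$. Add $F$ to both sides.
\end{proof}

The necessity part of the main theorem does not depend on the dimension.

\begin{proposition}\label{prop:nec}
Each of the following statements implies the next.
\begin{enumerate}
\item[(i)] $\Sigma=\Gamma$.
\item[(ii)] Every generator is lazily covered or self surrounded in $\Gamma$.
\item[(iii)] Every generator $a$ is lazily covered or satisfies $\Gamma\subseteq(a)+W(a)$.
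\end{enumerate}
\end{proposition}
\begin{proof}
Let $a$ be a generator that is not lazily covered.
Under (i), the open set $U=\bbr^n\setminus\Sigma(a')$ contains $a$ and satisfies $U\cap\Gamma\subseteq\Sigma(a)$.
Under (ii), for $x\in\Gamma$ and small $\varepsilon>0$ we have $a+\varepsilon x\in\la a\ra+W(a)$, so $x\in(a)+W(a)$.
\end{proof}

\section{Q-covering for \texorpdfstring{$n=3$}{n=3}}\label{sec:three}

\begin{theorem}\label{thm:main}
For $n=3$, statements (i), (ii) and (iii) are equivalent.
In particular, if $\Gamma=\bbr^3$, then $\Sigma=\bbr^3$ if and only if every generator is self surrounded or lazily covered.
\end{theorem}
\begin{proof}
It remains to show that (iii) implies (i).
Assume (iii) and suppose that $q\in\Gamma\setminus\Sigma$.
By Carath\'eodory's theorem, $q$ lies in a cone spanned by at most three generators.
Among these finitely many cones, choose one, $G$, that is minimal for inclusion.
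As $q$ is not covered, the generators spanning $G$ include a dyad $\{u,u'\}$.

\medskip\noindent\emph{Step 1: naming the generators.}
The set $W(u)$ contains a vector $p=su+tu'$ with $\max(s,t)>0$.
Indeed, by (iii), either $u\in\la u'\ra+W(u)$ and we can take $s=1$, or $u'\in(u)+W(u)$ and we can take $t=1$.
Swapping the names $u,u'$ if necessary, assume $t>0$.
Name the other dyads $\{v,v'\}$ and $\{w,w'\}$ so that $p\in\la v',w'\ra$.
By Lemma~\ref{lem:dyad}, the cone $\la u,u',v',w'\ra$ is covered, so
\begin{equation}\label{eq:out}
q\notin\la u,u',v',w'\ra .
\end{equation}
Hence $G$ has a third generator, which is $v$ or $w$.
By symmetry, assume $G=\la u,u',v\ra$.

\medskip\noindent\emph{Step 2: exchanging $w'$.}
The vector $q$ lies in none of
\[
\la w',u',v\ra,\qquad \la u,w',v\ra,\qquad \la u,u',w'\ra,
\]
since the first two are c-cones and the third is excluded by~\eqref{eq:out}.
In particular, no two of $u,u',v$ span a cone containing $q$.
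So $u,u',v$ is a basis, by Carath\'eodory's theorem, and all coordinates of $q$ in it are positive.
By Lemma~\ref{lem:ex}, $w'$ has no positive coordinate in this basis, that is, $-w'\in\la u,u',v\ra$.

This argument used only $q\notin\Sigma$, \eqref{eq:out} and $q\in\la u,u',v\ra$.
Interchanging the dyads $\{v,v'\}$ and $\{w,w'\}$ in it, we also get
\begin{equation}\label{eq:sym}
q\in\la u,u',w\ra\ \Longrightarrow\ -v'\in\la u,u',w\ra .
\end{equation}
From now on, $x_1,x_2,x_3$ are the coordinates of a vector $x$ in the basis $u,u',v$.
We show that $v'_1\leq0$ and $w_1\leq0$.

\medskip\noindent\emph{Step 3: exchanging $v'$.}
We have $(s,t,0)=p=\lambda v'+\mu w'$ with $\lambda,\mu\geq0$.
Since $t>0$ and $w'$ has no positive coordinate, it follows that $\lambda>0$ and
\begin{equation}\label{eq:vp}
v'_2>0,\qquad v'_3\geq0 .
\end{equation}
Suppose $v'_1>0$.
Then $v'\in G$, and by Lemma~\ref{lem:ex} we can replace a basis vector by $v'$ to get a cone $G'\subseteq G$ containing $q$.
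Every vector of $G'$ either is a combination of the two remaining basis vectors or has at least two positive coordinates.
So the removed basis vector is not in $G'$, contradicting the minimality of $G$.
Thus $v'_1\leq0$.

\medskip\noindent\emph{Step 4: exchanging $w$.}
Suppose $w_1>0$.
Since $\la w,u',v\ra$ and $\la u,w,v\ra$ are c-cones, Lemma~\ref{lem:ex} gives $q\in\la u,u',w\ra$.
As $q_3>0$, this forces $w_3>0$.
By~\eqref{eq:sym}, $-v'=\alpha u+\alpha'u'+\beta w$ with $\alpha,\alpha',\beta\geq0$.
The third coordinate and~\eqref{eq:vp} give $\beta=0$.
The second coordinate then gives $v'_2=-\alpha'\leq0$, contradicting~\eqref{eq:vp}.
Thus $w_1\leq0$.

\medskip\noindent\emph{Step 5: the generator $u$ violates (iii).}
All five generators other than $u$ lie in the half-space $x_1\leq0$, and so do $\Sigma(u')$ and $W(u)$.
As $u_1=1$, the generator $u$ is not lazily covered.
By (iii), $q=\tau u+r$ with $\tau\in\bbr$ and $r\in W(u)$.
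But then $\tau=q_1-r_1>0$, so $q\in\Sigma(u)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:surr}
For $n=3$, $\Sigma=\bbr^3$ if and only if every generator is surrounded.
\end{corollary}
\begin{proof}
Only sufficiency needs a proof.
Every generator is interior to $\Gamma$, hence so is every nonzero vector of $\Gamma$.
Thus $\Gamma\setminus\{0\}$ is non-empty, open and closed in the connected set $\bbr^3\setminus\{0\}$, and $\Gamma=\bbr^3$.
If a generator $a$ is not lazily covered, removing the closed set $\Sigma(a')$ from a covered neighborhood of $a$ shows that $a$ is self surrounded.
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Algebraic Characterization}\label{sec:alg}
Let $n=3$, and let $E$ be the list of the twelve labeled vectors $\pm a$, where $a$ is a generator.
A \emph{membership test} is a statement $x\in\la S\ra$, where $x\in E$ and $S$ is a sublist of $E$.
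We reduce the covering to such tests, and then the tests to signs of determinants.

\subsection{Self Surrounding}

\begin{lemma}\label{lem:self}
A nonzero generator $a$ satisfies $\Gamma\subseteq(a)+W(a)$ if and only if both conditions below hold.
\begin{enumerate}
\item[(a)] There are generators $x,y$, one from each of the other two dyads, with $a'\in\la a,-a,x,y\ra$.
\item[(b)] Each of the other two dyads has a member $x$ such that $x\in\la a,-a,x',-x',y\ra$ for some generator $y$ of the remaining dyad.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T=(a)+W(a)$, and let $\{b,b'\}$ and $\{c,c'\}$ be the other dyads.

(Necessity) Condition (a) says that $a'\in T$.
Since $b+b'\in T$, we have $x+x'\in\la a,-a,x',y\ra$ for some $x\in\{b,b'\}$ and $y\in\{c,c'\}$.
Subtracting $x'$ gives (b) for $\{b,b'\}$, and the same argument applies to $\{c,c'\}$.

(Sufficiency) In (b), the cone $F=\la a,-a,y\ra$ contains $x+tx'$ for some real $t$.
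By Lemma~\ref{lem:dyad}, $T$ therefore contains $(a)+\la b,b'\ra$ and $(a)+\la c,c'\ra$.
Hence $T$ contains $(a)+\la g,h\ra$ for any two $g,h$ among $b,b',c,c'$.
By Carath\'eodory's theorem in the plane $\bbr^3/(a)$, it contains $(a)+\la b,b',c,c'\ra$.
This cone contains $\Gamma$ by (a).
\end{proof}

\subsection{Sign Conditions}
For an ordered triple $B=(b_1,b_2,b_3)$ from $E$, let $d(B)$ be its determinant, and let $d_k(B,x)$ be the determinant obtained on replacing $b_k$ by $x$.

\begin{lemma}\label{lem:member}
If the generators span $\bbr^3$, then the test $x\in\la S\ra$ is equivalent to
\begin{equation}\label{eq:member}
\bigvee_{B\in E^3}\Bigl(d(B)>0\ \land\bigwedge_{k:\,b_k\in S}d_k(B,x)\geq0\ \land\bigwedge_{k:\,b_k\notin S}d_k(B,x)=0\Bigr),
\end{equation}
where $b_k\in S$ refers to labels.
\end{lemma}
\begin{proof}
By Cramer's rule, each clause expresses $x$ as a nonnegative combination of members of $S$.
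Conversely, if $x\in\la S\ra$, then $x$ is a nonnegative combination of independent members of $S$.
Extend them to a basis $B$ from $E$, ordered so that $d(B)>0$.
The clause of $B$ then holds.
\end{proof}

\begin{theorem}\label{thm:signs}
For $n=3$, the property $\Sigma=\bbr^3$ is equivalent to an explicit Boolean combination of sign conditions on the $3$-by-$3$ subdeterminants of $(a_1\ a_2\ a_3\ a'_1\ a'_2\ a'_3)$.
For $n\leq3$, the signs of the subdeterminants of $M$ decide whether $M$ is a Q-matrix and whether it is a Q$_0$-matrix.
\end{theorem}
\begin{proof}
A zero generator is lazily covered.
So, by Theorem~\ref{thm:main} and Lemma~\ref{lem:self}, $\Sigma=\Gamma$ if and only if every generator is lazily covered or satisfies (a) and (b).
Lazy covering is a disjunction of four membership tests, and (a) and (b) are also Boolean combinations of such tests.
Moreover, $\Gamma=\bbr^3$ if and only if some $d(B)$ is nonzero and $-a\in\Gamma$ for every generator $a$, which adds six tests.
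Replace every test by~\eqref{eq:member}.
Each determinant that occurs is identically zero or, up to a fixed sign, a $3$-by-$3$ subdeterminant of the matrix of generators.
This proves the first statement.

Let $M$ be $3$-by-$3$.
The columns of $(I\ \ {-M})$ span $\bbr^3$, so Lemma~\ref{lem:member} applies both to $\Sigma=\bbr^3$ and to $\Sigma=\Gamma$.
Up to fixed signs, the $3$-by-$3$ subdeterminants of $(I\ \ {-M})$ are $1$ and the subdeterminants of $M$.
For $n<3$, use the $3$-by-$3$ block diagonal matrix $\operatorname{diag}(M,I)$.
It is a Q-matrix (resp.\ a Q$_0$-matrix) exactly when $M$ is, because the problem splits into two blocks and the identity block is always solvable.
\end{proof}

\section*{Conclusion}
The characterization of Ghorbal and Kozaily follows from trying to exchange each of the three remaining generators into a minimal cone that contains an uncovered vector.
Dimension $3$ matters because such a cone is spanned by one dyad and a single further generator, so that all exchanges but one produce a complementary cone when the entering vector comes from the third dyad.
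By the example of Morris~\cite{Morris} with eight surrounded generators and no covering, Theorem~\ref{thm:main} does not extend to $n=4$.

\end{document}
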